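\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,paralist}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Stable}{\mathcal{X}_s}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ctv}{\mathcal{C}_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\debt}{\mathsf{debt}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Universal Almost-Sure Stabilization of Unknown Discrete-Time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Almost-Sure Stabilization}
\institute{}
\maketitle

\begin{abstract}
We ask whether a controller that has no model can learn, along one trajectory and without resets, to stabilize a stochastic system with probability~$1$. We answer this question for Lipschitz systems on compact state spaces. One explicit policy stabilizes \emph{every system that can be stabilized at all}, provided that the transition probabilities are continuous in total variation, as they are under additive noise with a density. It needs no robustness margin and no knowledge of any constant, and the stabilizing region need not be closed under the dynamics. For arbitrary noise we find a sharp threshold. Given $m$ inputs and a polyhedral region of dimension $k$, a single policy can stabilize all systems that are exponentially stabilizable in $p$-th moment by Lipschitz feedback \emph{if and only if $p\geq k+m$}. For instance, mean-square stabilizability of a point, with unknown equilibrium input, suffices for learning exactly when there are at most two inputs.
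\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) is attractive for control because it does not need a model of the system. Its weakness is the lack of guarantees. Work on neural certificates addresses this weakness by learning a policy together with a supermartingale and verifying the pair~\cite{Lechner22,Ansaripour23}. The verifier, however, needs the dynamics, the noise distribution and a Lipschitz constant, which is the knowledge that RL was meant to do without.

The guarantee studied here is almost-sure (a.s.) asymptotic stability: the distance from the state to a given region tends to $0$ with probability~$1$. Ansaripour, Chatterjee, Henzinger, Lechner and \v{Z}ikeli\'c~\cite{Ansaripour23} stressed that noise may push the state out of this region again, so that stability is a persistence objective and differs from reachability. Persistence is harder to verify, but it forgives finitely many mistakes. This suggests a strong form of their problem. \emph{Can a learner guarantee stability with probability~$1$ on the very trajectory from which it learns, knowing only that the system is stabilizable?}

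The standard approaches do not give this. A learner that explores all actions forever may be thrown out of the region infinitely often. A learner that stops exploring is left with a small error, which the noise may amplify infinitely often. Switching through a countable list of feedback laws~\cite{Martensson85,Pomet92} needs a list that contains a stabilizing law, and finite-mistake methods~\cite{Ho21} need a robustness margin. Neither need exist (Example~\ref{ex:margin}).

We make three contributions.
\begin{compactenum}
\item \textbf{Theoretical contributions.} We show that the answer is yes for all stabilizable Lipschitz systems whose transition probabilities are continuous in total variation (Theorem~\ref{thm:universal}). For arbitrary noise, we determine exactly how much moment stability makes learning possible (Theorem~\ref{thm:threshold}). Both results rest on a certificate that the learner never has to find.
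\item \textbf{Algorithmic contributions.} We give an explicit learning procedure. It tests cells of the state-action space at all scales and keeps an account for each cell. The cost of each of its phases is bounded on every trajectory, and a supermartingale argument shows that some phase lasts forever.
\item \textbf{Impossibility results.} Below the threshold, every learner fails with probability~$1$ on some system that has three-valued noise and is stabilized by a small ReLU network. The same construction shows that the exponent in our convergence bound is optimal.
\end{compactenum}

\paragraph{Organization} Section~\ref{sec:prelims} fixes the model and Section~\ref{sec:theory} states the main results. Section~\ref{sec:algo} presents the learning procedure and Section~\ref{sec:lower} the impossibility results. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude. The appendices contain the remaining proofs.

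\section{Preliminaries}\label{sec:prelims}

A \emph{system} is a pair $(f,\mu)$ that generates trajectories by
\[ x_{t+1}=f(x_t,u_t,\omega_t). \]
States lie in a compact set $\X\subseteq\mathbb{R}^n$ and actions in $\U=[0,1]^m$, where $m\geq1$. The disturbances $\omega_t$ are independent with law $\mu$. We write $z=(x,u)$ for a state-action pair and $P_z$ for the law of $f(z,\omega)$. All distances refer to the maximum norm.

\paragraph{Assumptions} The function $f$ is measurable, takes values in $\X$, and satisfies $\|f(z,\omega)-f(z',\omega)\|\leq L_f\|z-z'\|$ for some $L_f$ and all $z,z',\omega$. The stabilizing region $\Stable\subseteq\X$ is nonempty and compact. The learner knows $\X$, $\U$ and $\Stable$ and observes the states. It does not know $f$, $\mu$ or $L_f$, and it does not observe the disturbances.

A compact set has \emph{dimension at most $D$} if there is a constant $c$ such that, for each $\delta\in(0,1]$, at most $c\delta^{-D}$ balls of radius $\delta$ cover it. Thus $\Stable$ always has dimension at most $n$. For a finite union of polytopes, the least such $D$ is the usual dimension.

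\paragraph{Almost-sure asymptotic stability} A \emph{policy} chooses $u_t$ as a measurable function of $x_0,u_0,\dots,x_t$ and, possibly, of an independent random seed. A \emph{feedback} is a policy of the form $u_t=\pi(x_t)$.

\begin{definition}
A policy \emph{stabilizes} a system if, for all $x_0\in\X$,
\[ \Prob_{x_0}\Big[\lim_{t\to\infty}\dist(x_t,\Stable)=0\Big]=1. \]
It is \emph{universal} for a class of systems if it stabilizes each system in the class.
\end{definition}

\begin{definition}\label{def:classes}
\begin{compactenum}
\item The class $\Ctv$ consists of the systems that are stabilized by some policy and for which $z\mapsto P_z$ is continuous in total variation.
\item For $p>0$, the class $\Cl_p$ consists of the systems that admit a nonempty compact $A\subseteq\Stable$, a Lipschitz feedback $\pi$ and constants $C_0$ and $\gamma_0\in(0,1)$ such that, under $\pi$,
\begin{equation}\label{eq:moment}
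\E_{x_0}[\dist(x_t,A)^p]\leq C_0\gamma_0^t\,\dist(x_0,A)^p\quad\text{for all }x_0\in\X,\ t\geq0 .
\end{equation}
\end{compactenum}
\end{definition}

Continuity in total variation holds whenever $f(z,\omega)=\Pi(g(z)+\omega)$ with $g$ and $\Pi$ Lipschitz and $\omega$ having a density on $\mathbb{R}^n$, because translation is continuous in $L^1$. Both benchmarks of~\cite{Ansaripour23} have this form when $\Pi$ clips the state to $\X$. Condition~\eqref{eq:moment} is exponential stability in $p$-th moment, and it allows arbitrary noise. The learner is told neither $A$ nor $\pi$.

\begin{example}\label{ex:margin}
Let $\X=[-2,2]$, $\Stable=[-1,1]$ and $x_{t+1}=u_t-\theta+\omega_t$, with $\omega_t$ uniform on $[-1,1]$ and $\theta\in[0,1]$ unknown. These systems lie in $\Ctv$. A stabilizing feedback must equal $\theta$ almost everywhere on $[-1,1]$. Hence there is no margin, and no countable list of feedbacks serves all $\theta$.
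\end{example}

\section{Theoretical Results}\label{sec:theory}

\paragraph{Prior work -- stabilizing ranking supermartingales} The certificate of~\cite{Ansaripour23} is a nonnegative $L_V$-Lipschitz function $V$. It decreases in expectation by $\eps>0$ wherever $V\geq M$, and it satisfies $V\geq M+L_V\Delta+\delta$ outside $\Stable$, where $\Delta$ bounds the step size and $\delta>0$. We cannot build on this certificate because, contrary to~\cite[Theorem~1]{Ansaripour23}, it does not imply stability.

\begin{example}\label{ex:srsm}
Let $\X=[0,10]$ and $\Stable=[0,3]$. Let $x_{t+1}$ be $x_t+\omega_t$ clipped to $\X$, with $\omega_t$ uniform on $[-1,1/2]$. Then $V(x)=x$ meets the conditions with $M=L_V=\Delta=\delta=1$ and $\eps=1/4$. But a.s.\ there are infinitely many runs of $40$ disturbances of size at least $1/4$, and each run ends in the state $10$.
\end{example}

The escape bound proved in~\cite{Ansaripour23} holds for a single excursion from $\{V\leq M\}$, and there may be infinitely many excursions. For stability, the risk of escape has to shrink as the system settles. Our certificate measures how fast it shrinks.

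\paragraph{Our certificate -- moment certificates} Fix a nonempty compact \emph{search region} $S\subseteq\Stable\times\U$. Unless stated otherwise, $S=\Stable\times\U$. A smaller $S$ expresses prior knowledge.

\begin{definition}\label{def:cert}
Let $q>0$. A Lipschitz function $W:\X\to[0,1]$ is a \emph{moment certificate of order $q$} for $S$ if there are $C\geq1$ and $\gamma\in(0,1)$ such that each $x\in\X$ has an action $u$ for which $z=(x,u)$ satisfies:
\begin{compactenum}
\item[(C1)] \emph{Lower bound.} $\dist(z,S)\leq C\,W(x)$.
\item[(C2)] \emph{Expected contraction.} $\E[W(f(z,\omega))^q]\leq\gamma\,W(x)^q$.
\item[(C3)] \emph{Bounded growth.} $W(f(z,\omega))\leq C\,W(x)$ a.s.
\end{compactenum}
We call every such pair $z$ \emph{admissible}.
\end{definition}

This is a controlled version of the classical Lyapunov functions for moment stability~\cite{Khasminskii12}. Under admissible actions $W^q$ is a supermartingale, so a deviation of size $\eps$ grows to constant size with probability $O(\eps^q)$.

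\begin{lemma}\label{lem:order}
A moment certificate of order $q$ also has every order in $(0,q+\eta)$, for some $\eta>0$.
\end{lemma}
\begin{proof}
For $q'<q$ use Jensen's inequality. For $q'>q$, (C2) and (C3) give $\E[W(f(z,\omega))^{q'}]\leq\gamma C^{q'-q}W(x)^{q'}$, and $\gamma C^{q'-q}<1$ if $q'$ is close to $q$.\qed
\end{proof}

\begin{proposition}[Proof in Appendix~\ref{app:cert}]\label{prop:cert}
\begin{compactenum}
\item A system in $\Cl_p$ has a moment certificate of order $p$, for every $S$ that contains $\{(a,\pi(a))\mid a\in A\}$.
\item A system in $\Ctv$ has moment certificates of all orders for $\Stable\times\U$.
\end{compactenum}
\end{proposition}

The second item assumes no rate of convergence. It holds because a stabilized trajectory must approach a set $A\subseteq\Stable$ that some policy keeps invariant. Close to $A$, continuity in total variation lets the state land inside $A$ with probability close to~$1$. We can now state the main results.

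\begin{theorem}[Universal stabilization]\label{thm:universal}
Let $\Stable$ have dimension at most $k$, and let $q_0>k+m$. There is one deterministic policy that is universal for $\Ctv$ and for all $\Cl_p$ with $p\geq k+m$. In each of these systems it achieves
\begin{equation}\label{eq:cost}
\sup_{x_0\in\X}\ \E_{x_0}\Big[\sum_{t=0}^\infty\dist(x_t,\Stable)^{q_0}\Big]<\infty .
\end{equation}
\end{theorem}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\X$ be convex, and let $\Stable\neq\X$ be a finite union of polytopes that has dimension $k$. A universal policy for $\Cl_p$ exists if and only if $p\geq k+m$.
\end{theorem}

\begin{proof}[of Theorems~\ref{thm:universal} and~\ref{thm:threshold}]
The set $\Stable\times\U$ has dimension at most $D=k+m$. By Proposition~\ref{prop:cert} and Lemma~\ref{lem:order}, each system in Theorem~\ref{thm:universal} has a moment certificate of order strictly greater than $D$. Theorem~\ref{thm:algo} below therefore gives Theorem~\ref{thm:universal}, and with it the ``if'' part of Theorem~\ref{thm:threshold}. The ``only if'' part is Theorem~\ref{thm:lower}(1).\qed
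\end{proof}

The threshold has a simple meaning. To reach accuracy $\eps$, a learner may have to try $\eps^{-(k+m)}$ state-action pairs. Each failed trial causes an error of size $\eps$, which may grow to constant size with probability about $\eps^p$. Learning is possible when these risks are summable over the scales. The boundary case falls on the positive side by Lemma~\ref{lem:order}.

\paragraph{Bounds on stabilization time} Let $\mathsf{Out}_\eps$ be the number of steps with $\dist(x_t,\Stable)>\eps$. By~\eqref{eq:cost}, $\E_{x_0}[\mathsf{Out}_\eps]=O(\eps^{-q_0})$, with a constant that depends on the system. This count includes all steps spent on learning. By Theorem~\ref{thm:lower}(2), in the setting of Theorem~\ref{thm:threshold} no policy achieves~\eqref{eq:cost} on any class $\Cl_p$ with an exponent below $k+m$.

\section{Learning Stabilizing Policies without a Model}\label{sec:algo}

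In this section, $S$ has dimension at most $D\geq0$, and $q_0>D$.

\paragraph{Outline of the method} The procedure runs in phases $R=2,3,\dots$, where $R$ is a guess for all unknown constants. Phase $R$ uses the exponent
\[ q_R=D+(q_0-D)/2^{\nu(R)}, \]
where $2^{\nu(R)}$ is the largest power of two that divides $R$. Within a phase, a \emph{learner} acts on the most optimistic estimate of $W(x_t)$ that has not been refuted, and a \emph{monitor} refutes estimates. When no estimate is left, the next phase starts from the current state. Algorithm~\ref{alg:phase} shows one phase. Time is counted from its start, and $z_t=(x_t,u_t)$.

\begin{algorithm}[t]
\caption{One phase with parameters $q$ and $R$}\label{alg:phase}
\begin{algorithmic}[1]
\STATE Make all cells live, with $\debt=0$
\FOR{$t=0,1,2,\dots$}
\STATE Among the live cells of level at most $R^2t$ that contain a pair $(x_t,u)$, choose a cell $Q_t$ of largest level $j_t$ and such an action $u_t$. If there is none, \textbf{end the phase}\label{line:choose}
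\IF{$t\geq1$ and $s_{j_t}\leq R\,s_{j_{t-1}}$ (\emph{regular step})}
\STATE Add $(s_{j_t}/s_{j_{t-1}})^q-(1-1/R)$ to $\debt(Q_{t-1})$
\STATE Retire $Q_{t-1}$ if $\debt(Q_{t-1})>R\,(j_{t-1}+1)$
\ELSIF{$t\geq1$ (\emph{jump to level $j_t$})}
\STATE Retire every cell whose level $j$ satisfies $R\,s_j<s_{j_t}$ and which contains a point at distance at most $s_{j_t}/R$ from $z_{t-1}$
\ENDIF
\STATE Apply $u_t$ and observe $x_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Initialization}

Put $\lambda=1+1/R$ and $s_j=\lambda^{-j}$ for $j\geq0$. The \emph{grid of level $j$} partitions $\mathbb{R}^{n+m}$ into half-open cubes of side $s_j/R$. A \emph{cell of level $j$} is the intersection of such a cube with $\X\times\U$, provided that it contains a point at distance at most $Rs_j$ from $S$. Cells of different levels count as different. Each cell carries a real number, its debt, and is \emph{live} until it is \emph{retired}. Only finitely many cells are consulted at each step, and a jump can be stored as one record.

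\subsection{Learner}

A live cell of level $j$ stands for the hypothesis that it contains an admissible pair $(x,u)$ with $W(x)\leq s_j$. The learner acts on the strongest hypothesis available at the current state (line~\ref{line:choose}). Any non-anticipating rule may be used to break ties. To obtain a deterministic policy, we fix an order of the cells and one action for each cell.

If $R$ is at least the diameter of $\X\times\U$, the cells of level $0$ cover $\X\times\U$, and the phase applies at least one action. The phases therefore define an action at every time.

\subsection{Monitor}

The hypothesis of a cell predicts that the estimate $s_{j_t}^q$ shrinks on average. On a regular step, the monitor charges the cell for the difference between outcome and prediction. The charge may be negative. A cell is retired when its debt exceeds its credit limit.

A jump is too expensive to charge to a tiny cell. It is, however, conclusive evidence against all tiny cells in a much larger ball, by (C3) and Lipschitz continuity, and they are retired together. Note that the monitor runs \emph{after} $Q_t$ has been chosen.

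\paragraph{Algorithm correctness} The first lemma holds for every sequence of states, whatever system produces it. Its proof adds up the debts.

\begin{lemma}[Proof in Appendix~\ref{app:algo}]\label{lem:cost}
Let $q>D$. If a phase applies $\tau\leq\infty$ actions, then $\dist(x_t,\Stable)\leq(R+1)s_{j_t}$ for all $t<\tau$, and
\[ \sum_{t<\tau}s_{j_t}^q\leq c_1R^{2(n+m)+q+2}\Big(1+\frac{2R}{q-D}\Big)^2, \]
where $c_1$ depends only on $S$, $D$, $n$ and $m$.
\end{lemma}

Given a moment certificate $W$, call a cell of level $j$ \emph{good} if it contains an admissible pair $(x,u)$ with $W(x)\leq s_j$.

\begin{lemma}[Proof in Appendix~\ref{app:algo}]\label{lem:survive}
Suppose that the system has a moment certificate of order $q$ for $S$, and let $\eta>0$. There is $R_0$ such that, for all $R\geq R_0$ and all starting states, with probability at least $1-\eta$ the phase with parameters $q$ and $R$ never retires a good cell and never ends.
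\end{lemma}

\begin{theorem}[Algorithm correctness]\label{thm:algo}
If the system has a moment certificate for $S$ of some order greater than $D$, then the procedure stabilizes it and achieves~\eqref{eq:cost}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:order}, the certificate has order $q=D+(q_0-D)2^{-i}$ for some $i\geq0$. We have $q_R=q$ for all odd multiples $R$ of $2^i$. Each phase starts at a stopping time, after which the disturbances are independent of the past. Apply Lemma~\ref{lem:survive} with $\eta=1/2$. Each such phase with $R\geq R_0$, if reached, is the last one with conditional probability at least $1/2$. Hence the probability of reaching phase $R$ decays exponentially in $R$, uniformly in $x_0$.

We have $s_j\leq1$, $q_R\leq q_0$ and $q_R-D\geq(q_0-D)/R$. So Lemma~\ref{lem:cost} bounds the contribution of phase $R$ to $\sum_t\dist(x_t,\Stable)^{q_0}$ by a fixed polynomial in $R$. This proves~\eqref{eq:cost}. In particular the sum is a.s.\ finite, and its terms tend to $0$.\qed
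\end{proof}

\subsection{Adaptations}

\paragraph{Known equilibrium input} Suppose that $A=\{x^*\}$ and $u^*=\pi(x^*)$ are known. Then we may take $S=\{(x^*,u^*)\}$ and $D=0$. By Proposition~\ref{prop:cert}(1) and Theorem~\ref{thm:algo}, one policy stabilizes all such systems in $\bigcup_{p>0}\Cl_p$. The threshold is thus the price of not knowing where, and with which inputs, the system can settle.

\paragraph{Shielding an RL agent} The freedom in line~\ref{line:choose} turns the procedure into a model-free analogue of a shield~\cite{Alshiekh18}. Let any agent propose an action $v_t$, and accept it whenever $(x_t,v_t)$ lies in a live cell of level $j_t$. Theorem~\ref{thm:algo} still applies. An admissible pair with $W(x_t)=0$ lies in a good cell of every level. So, on the event of Lemma~\ref{lem:survive}, such a proposal is never overridden. For the certificates that we construct for $\Ctv$, these pairs include all those from which the state can a.s.\ be kept in $\Stable$ forever.

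\section{Impossibility Results}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\X$ be convex, let $\Stable\neq\X$ contain a bi-Lipschitz image of $[0,1]^k$, and put $D=k+m$. Fix any policy and any $x_0\in\X$.
\begin{compactenum}
\item If $0<p<D$, there is a system in $\Cl_p$ with $\Prob_{x_0}[\dist(x_t,\Stable)\to0]=0$.
\item If $p>0$ and $0<q<D$, there is a system in $\Cl_p$ in which $\sum_t\dist(x_t,\Stable)^q=\infty$ a.s.
\end{compactenum}
In both cases the noise takes three values, and the feedback in~\eqref{eq:moment} is a ReLU network.
\end{theorem}

For a concrete instance, let $\X=[0,1]$, $\Stable=\{0\}$, $m=3$ and
\[ x_{t+1}=\begin{cases}\min\{1,\,2x_t+r(u_t)\}&\text{with probability }1/5,\\ 0&\text{otherwise,}\end{cases} \]
where $r\geq0$ is $1$-Lipschitz and vanishes at an unknown point $u^*$. The constant input $u^*$ gives $\E[x_t^2]\leq(4/5)^tx_0^2$. Yet the proof below shows that, for every learner, some $r$ makes the state return to $1$ infinitely often, almost surely.

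\begin{proof}
\emph{The systems.} Choose $a\in\X\setminus\Stable$ and a nearest point $b\in\Stable$. Put $H(x)=\dist(x,\Stable)/\|a-b\|$. By the triangle inequality, $H(b+h(a-b))=h$ for $h\in[0,1]$.

We use $\Stable$ as a register for $k$ past inputs. Let $k\geq1$, and let $\iota:[0,1]^k\to\Stable$ be bi-Lipschitz. After passing to a subcube, we may assume that its image avoids $b$. By Lipschitz extension of each coordinate, there is a Lipschitz map $\rho:\X\to[0,1]^k$ with $\rho\circ\iota=\mathrm{id}$ and $\rho(b)=0$. Define
\[ \chi(y)=\min\{1,2y[1]\},\quad \Phi(y,u)=(1-\chi(y))\cdot\big(y[2],\dots,y[k],\tfrac{1+u[1]}{2}\big). \]
If $k=0$, the cube is a point, $\iota$ maps it to $b$, $\chi=1$, and $\rho$ and $\Phi$ are constant.

Let $\Lambda\geq0$ and $\beta\in(0,1/2)$. Let $r:[0,1]^D\to[0,1]$ be $1$-Lipschitz with a zero $(y^*,u^*)\in[1/2,1]^D$. The disturbance equals $1$ or $2$ with probability $\beta$ each, and $0$ otherwise. Set
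\begin{align*}
f_r(x,u,0)&=b,\qquad\qquad f_r(x,u,1)=\iota(\Phi(\rho(x),u)),\\
f_r(x,u,2)&=b+\min\big\{1,\ \Lambda H(x)+\chi(\rho(x))\,r(\rho(x),u)\big\}\,(a-b).
\end{align*}

\medskip\noindent\emph{Claim 1.} There is $c_0\geq1$, independent of $r$, $\Lambda$ and $\beta$, such that the system lies in $\Cl_p$ whenever $2\beta(\Lambda+c_0)^p<1$.

\medskip\noindent Put $a_i=\iota(0,\dots,0,y^*[1],\dots,y^*[i])$ for $0\leq i\leq k$, and let $A=\{b,a_0,\dots,a_k\}$. Assign an action $u_e$ to each $e\in A$ as follows. At $a_i$ with $i<k$, take an action with first coordinate $2y^*[i+1]-1$. At $a_k$ take $u^*$, and at $b$ take the action of $a_0$. Distinct points of $A$ are at least some $\delta_0>0$ apart, independently of $r$, since all $y^*[i]\geq1/2$. Hence the ReLU network
\[ \pi(x)=\sum_{e\in A}u_e\max\{0,\,1-2\|x-e\|/\delta_0\} \]
takes values in $\U$, satisfies $\pi(e)=u_e$, and has a Lipschitz constant independent of $r$.

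Under $\pi$, disturbance $1$ permutes $a_0,\dots,a_k$ cyclically and maps $b$ to the image of $a_0$. Disturbance $2$ maps $A$ to $b$, because $H$ and the product $\chi\cdot r$ vanish there. Both closed-loop maps are $(\Lambda+c_0)$-Lipschitz for a suitable $c_0$. Disturbance $0$ maps all of $\X$ into $A$. So $\E_{x}[\dist(x_1,A)^p]\leq2\beta(\Lambda+c_0)^p\dist(x,A)^p$ for all $x$, and the claim follows by iteration.

\medskip\noindent\emph{A random choice of $r$.} Let $\eps_0=1/2>\eps_1>\cdots$ be powers of two, to be chosen later. Let $I_0=[1/2,1]^D$. For $j\geq1$, divide $I_{j-1}$ into closed cubes of side $\eps_j$ and choose $I_j$ among them uniformly at random. Put
\[ r(v)=\sup_{j\geq1}\ \min\{\eps_j,\dist(v,I_j)\}. \]
This function is $1$-Lipschitz and vanishes at the point of $\bigcap_jI_j$. Fix $\alpha\in(0,D)$, and put $T_j=\lceil\eps_j^{-\alpha}\rceil$ and $v_t=(\rho(x_t),u_t)$. Let $E_j$ be the event that $r(v_t)\geq\eps_j$ for all $t<2T_j$.

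\medskip\noindent\emph{Claim 2.} $\Prob[E_j\text{ fails}]\leq2T_j(3\eps_j/\eps_{j-1})^D$, where the probability includes the choice of $r$.

\medskip\noindent Let $r_j(v)$ be the maximum of $\eps_j$ and of the terms of $r(v)$ with index less than $j$. Then $r(v)=r_j(v)\geq\eps_j$ whenever $\dist(v,I_j)\geq\eps_j$. Condition on $I_1,\dots,I_{j-1}$, on the disturbances and on the seed of the policy. This determines the trajectory of the policy under the dynamics $f_{r_j}$, while $I_j$ is still uniform. Each of the first $2T_j$ points $v_t$ of that trajectory is at distance less than $\eps_j$ from at most $3^D$ of the $(\eps_{j-1}/\eps_j)^D$ candidates for $I_j$. If $I_j$ is none of these candidates, then by induction on $t$ the trajectories under $f_r$ and $f_{r_j}$ agree up to time $2T_j$, and $E_j$ holds. This proves the claim.

Since $\alpha<D$, we can choose each $\eps_j$ so small that this bound is at most $2^{-j}$. Then a.s.\ $E_j$ holds for all large $j$.

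\medskip\noindent\emph{Proof of item 1.} Choose $p<p'<\alpha<D$. Put $\beta=\Lambda^{-p'}$, with $\Lambda>1$ so large that Claim~1 applies. Let $\ell_j=\lceil\log_\Lambda(1/\eps_j)\rceil$. The word of disturbances $0\,1^k\,2^{\ell_j+1}$ has probability at least $(1-2\beta)\beta^{k+2}\eps_j^{p'}$. The time interval $[T_j,2T_j)$ contains $\lfloor T_j/(k+\ell_j+2)\rfloor$ disjoint slots for this word. As $p'<\alpha$, we can take $\eps_j$ so small that, in addition, the word occurs in this interval with probability at least $1-2^{-j}$.

Suppose that it occurs and that $E_j$ holds. After the prefix $0\,1^k$, the state lies in $\Stable$ and has $\chi(\rho(x))=1$, whatever the actions were. The first $2$ then gives $H\geq\eps_j$, and each further $2$ takes $H$ to at least $\min\{1,\Lambda H\}$. So the word ends in the state $a$. By the Borel--Cantelli lemma, a.s.\ $x_t=a$ infinitely often. By Fubini's theorem, the same holds for some fixed $r$.

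\medskip\noindent\emph{Proof of item 2.} Choose $q<\alpha<D$. Put $\Lambda=0$, and take $\beta$ so small that Claim~1 applies. By the strong law of large numbers, there is $c_2>0$ such that a.s., for all large $j$, the word $0\,1^k\,2$ occurs at least $c_2T_j$ times before time $2T_j$. On $E_j$, each occurrence ends in a state with $H\geq\eps_j$. Hence $\sum_tH(x_t)^q\geq c_2T_j\eps_j^q$ for all large $j$, and this bound tends to infinity. Fubini's theorem again gives a fixed $r$.\qed
\end{proof}

\paragraph{Limitations} The guarantee is asymptotic. The state may move far from $\Stable$ during learning, and the learner cannot tell whether its current phase is the last. The constants in our bounds are exponential in the dimension, and we make no claim of practical efficiency. We assume exact observation of the state and a compact state space. The hard systems above are Lipschitz but not smooth, and smoothness may lower the threshold.

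\section{Related Work}\label{sec:related}

\paragraph{Stability for stochastic systems} Neural supermartingales for stability were proposed in~\cite{Lechner22,Ansaripour23}. Sound proof rules for persistence appear in~\cite{Chakarov16}, and complete rules for $\omega$-regular properties of countable Markov chains in~\cite{Abate26}. All of these assume a known model. Our restart argument follows the idea in~\cite{Ansaripour23} that repeated failures are exponentially unlikely. It is valid here because Lemma~\ref{lem:survive} bounds the probability of failure over the whole future.

\paragraph{Adaptive control} Universal stabilizers that search through a list of controllers go back to M{\aa}rtensson~\cite{Martensson85}, see~\cite{Pomet92} for nonlinear systems. The closest earlier result that we know is by Ho et al.~\cite{Ho21}. They guarantee finitely many mistakes for nonlinear systems, given a compactly parametrized set of models and a controller for each model that tolerates a fixed error. Theorem~\ref{thm:universal} needs neither, and it covers systems that are stable only because bad disturbances are rare. Recent work on nonlinear stochastic adaptive control~\cite{Siriya25,Zhang26,Li26} concerns parametrized models or time-averaged criteria. Guo~\cite{Guo97} and Xie and Guo~\cite{Xie00} found critical values for the capability of feedback. Those thresholds concern growth on unbounded state spaces, whereas ours concerns small scales in a compact space.

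\paragraph{RL with temporal objectives} General temporal objectives are not PAC-learnable~\cite{Yang22}, and certificates of a.s.\ reachability cannot be checked with a number of samples that depends only on the size of the model~\cite{Akshay26}. Theorem~\ref{thm:universal} is consistent with this, since our learner never announces success. Positive results cover finite models~\cite{Castellano23,Kazemi25}, or continuous models over finite horizons~\cite{Lavaei20}.

\paragraph{Optimism and Lipschitz bandits} Acting on optimistic estimates and charging mistakes to their revisions is the idea of real-time search~\cite{Korf90} and delayed Q-learning~\cite{Strehl06}. Adaptive multi-scale covers, and lower bounds from randomly nested balls, are standard for Lipschitz bandits~\cite{Kleinberg19}. We adapt these ideas to obtain a finite total cost over an infinite trajectory.

\section{Conclusion}\label{sec:conclusion}

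For Lipschitz systems on compact spaces whose transitions are continuous in total variation, a model is unnecessary for almost-sure stabilization: one policy succeeds whenever any policy does. For general noise, learning needs moment stability of order at least the dimension of the region plus the number of inputs, and this is also enough. Finding the threshold for smooth dynamics and for noisy observations remains open.

\begin{thebibliography}{99}
\bibitem{Abate26} Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete $\omega$-regular supermartingale certificates. arXiv:2605.21134 (2026)
\bibitem{Akshay26} Akshay, S., Bansal, S., Mahla, G.: Certifying almost-sure reachability in unknown MDPs. arXiv:2610.18119 (2026)
\bibitem{deAlfaro97} de Alfaro, L.: Formal verification of probabilistic systems. Ph.D. thesis, Stanford University (1997)
\bibitem{Alshiekh18} Alshiekh, M., et al.: Safe reinforcement learning via shielding. In: AAAI (2018)
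\bibitem{Ansaripour23} Ansaripour, M., Chatterjee, K., Henzinger, T.A., Lechner, M., \v{Z}ikeli\'c, \DJ.: Learning provably stabilizing neural controllers for discrete-time stochastic systems. In: ATVA (2023). We refer to the version arXiv:2210.05304
\bibitem{Castellano23} Castellano, A., Min, H., Bazerque, J.A., Mallada, E.: Learning to act safely with limited exposure and almost sure certainty. IEEE Trans. Autom. Control \textbf{68} (2023)
\bibitem{Chakarov16} Chakarov, A., Voronin, Y., Sankaranarayanan, S.: Deductive proofs of almost sure persistence and recurrence properties. In: TACAS (2016)
\bibitem{Guo97} Guo, L.: On critical stability of discrete-time adaptive nonlinear control. IEEE Trans. Autom. Control \textbf{42} (1997)
\bibitem{Ho21} Ho, D., Le, H.M., Doyle, J.C., Yue, Y.: Online robust control of nonlinear systems with large uncertainty. In: AISTATS (2021)
\bibitem{Hoeffding63} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. \textbf{58} (1963)
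\bibitem{Kazemi25} Kazemi, M., et al.: Average reward reinforcement learning for omega-regular and mean-payoff objectives. arXiv:2505.15693 (2025)
\bibitem{Khasminskii12} Khasminskii, R.: Stochastic Stability of Differential Equations, 2nd edn. Springer (2012)
\bibitem{Kleinberg19} Kleinberg, R., Slivkins, A., Upfal, E.: Bandits and experts in metric spaces. J. ACM \textbf{66} (2019)
\bibitem{Korf90} Korf, R.E.: Real-time heuristic search. Artif. Intell. \textbf{42} (1990)
\bibitem{Lavaei20} Lavaei, A., et al.: Formal controller synthesis for continuous-space MDPs via model-free reinforcement learning. arXiv:2003.00712 (2020)
\bibitem{Lechner22} Lechner, M., \v{Z}ikeli\'c, \DJ., Chatterjee, K., Henzinger, T.A.: Stability verification in stochastic control systems via neural network supermartingales. In: AAAI (2022)
\bibitem{Li26} Li, H.: Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182 (2026)
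\bibitem{Martensson85} M{\aa}rtensson, B.: The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. Syst. Control Lett. \textbf{6} (1985)
\bibitem{Pomet92} Pomet, J.B.: Remarks on sufficient information for adaptive nonlinear regulation. In: CDC (1992)
\bibitem{Siriya25} Siriya, S., Zhu, J., Ne\v{s}i\'c, D., Pu, Y.: A framework for adaptive stabilisation of nonlinear stochastic systems. arXiv:2511.17436 (2025)
\bibitem{Strehl06} Strehl, A.L., Li, L., Wiewiora, E., Langford, J., Littman, M.L.: PAC model-free reinforcement learning. In: ICML (2006)
\bibitem{Williams91} Williams, D.: Probability with Martingales. Cambridge University Press (1991)
\bibitem{Xie00} Xie, L.L., Guo, L.: How much uncertainty can be dealt with by feedback? IEEE Trans. Autom. Control \textbf{45} (2000)
\bibitem{Yang22} Yang, C., Littman, M.L., Carbin, M.: On the (in)tractability of reinforcement learning for LTL objectives. In: IJCAI (2022)
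\bibitem{Zhang26} Zhang, L., Wahlberg, B., Zhang, S.: Stochastic adaptive control for systems with nonlinear parameterization: almost sure stability and tracking. arXiv:2604.06980 (2026)
\end{thebibliography}

\appendix

\section{Results from Probability and Martingale Theory}\label{app:prob}

We use three standard facts~\cite{Williams91,Hoeffding63}.
\begin{compactitem}
\item \emph{Ville's inequality.} A nonnegative supermartingale $(Z_t)$ with $Z_0=1$ satisfies $\Prob[\sup_tZ_t\geq h]\leq1/h$ for all $h>0$.
\item \emph{Hoeffding's lemma.} If $\xi$ takes values in an interval of length $h$, then $\E[e^{\theta\xi}]\leq\exp(\theta\,\E[\xi]+\theta^2h^2/8)$ for all real $\theta$.
\item \emph{L\'evy's Borel--Cantelli lemma.} Let $(\mathcal{F}_t)$ be a filtration and $E_t\in\mathcal{F}_t$. Almost surely on the event $\sum_t\Prob[E_{t+1}\mid\mathcal{F}_t]=\infty$, infinitely many $E_t$ occur.
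\end{compactitem}

\section{Proof of Proposition~\ref{prop:cert}}\label{app:cert}

We write $d_A(x)=\dist(x,A)$.

\paragraph{Item 1} Let $L\geq1$ be a common Lipschitz constant of the maps $x\mapsto f(x,\pi(x),\omega)$. Two trajectories $(x_t)$ and $(y_t)$ under $\pi$ that share their disturbances satisfy
\begin{equation}\label{eq:couple}
d_A(x_t)\leq d_A(y_t)+L^t\|x_0-y_0\|.
\end{equation}
By~\eqref{eq:moment}, a trajectory that starts in $A$ a.s.\ stays there. Taking for $y_0$ a point of $A$ nearest to $x_0$, we get $d_A(x_t)\leq L^td_A(x_0)$ a.s.

Choose $T\geq1$ with $C_0\gamma_0^T\leq1/2$, and put
\[ G(x)=\Big(\sum_{t<T}\E_x[d_A(x_t)^p]\Big)^{1/p}. \]
Then $d_A\leq G\leq C_1d_A$ with $C_1=T^{1/p}L^T$. By the Markov property,
\begin{equation}\label{eq:G}
\E_x[G(x_1)^p]=G(x)^p-d_A(x)^p+\E_x[d_A(x_T)^p]\leq\gamma_1G(x)^p,
\end{equation}
where $\gamma_1=1-1/(2C_1^p)$. Choose $\eps>0$ with $(1+\eps)^p\gamma_1<1$.

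For all $s,\eps'>0$ there is $c'$ such that $(a+b)^s\leq(1+\eps')a^s+c'b^s$ for all $a,b\geq0$. Apply this to~\eqref{eq:couple} with $s=p$, take expectations and sum over $t<T$, and apply it again with $s=1/p$. For small $\eps'$ we obtain a constant $\Lambda$ with $G(x)\leq(1+\eps)G(y)+\Lambda\|x-y\|$ for all $x,y$. Hence
\[ W(x)=\inf_{y\in\X}\big((1+\eps)G(y)+\Lambda\|x-y\|\big) \]
is $\Lambda$-Lipschitz and satisfies $G\leq W\leq(1+\eps)G$.

Take $z=(x,\pi(x))$. Condition (C1) holds because $\dist(z,S)\leq\max\{1,L_\pi\}\,d_A(x)$, where $L_\pi$ is a Lipschitz constant of $\pi$. Condition (C2) follows from~\eqref{eq:G}, with $\gamma=(1+\eps)^p\gamma_1$. Condition (C3) follows from $W(x_1)\leq(1+\eps)C_1L\,d_A(x)$. Rescaling $W$ into $[0,1]$ changes only the constant in (C1).

\paragraph{Item 2} By Lemma~\ref{lem:order} we may assume $q\geq1$. We write $\|\cdot\|_q$ for the $L^q(\mu)$-norm and put $L=\max\{1,L_f\}$. Call a compact set $B\subseteq\Stable$ \emph{viable} if each $x\in B$ has an action $u$ with $P_{(x,u)}(B)=1$. Let $A$ be the closure of the union of all viable sets. Since $\U$ is compact and $z\mapsto P_z(A)$ is continuous, $A$ is viable.

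\medskip\noindent\emph{Claim 1.} The set $A$ is nonempty, and under a stabilizing policy $d_A(x_t)\to0$ a.s.

\medskip\noindent This is a continuous version of the end-component argument~\cite{deAlfaro97}. Fix countable bases of open sets in $\X\times\U$ and in $\X$. Consider the pairs $(N,O)$ of basic sets with $\inf_{z\in N}P_z(O)>0$. By L\'evy's lemma, the following holds a.s.\ for all these pairs: if $(x_t,u_t)\in N$ infinitely often, then $x_t\in O$ infinitely often.

Fix a trajectory that has this property and converges to $\Stable$. Let $B\subseteq\Stable$ be the nonempty compact set of its subsequential limits. Given $x\in B$, choose $u$ such that $z=(x,u)$ is a subsequential limit of $(x_t,u_t)$. Let $y$ lie in the support of $P_z$, and let $O$ be a basic neighborhood of $y$. By continuity, $z$ has a basic neighborhood $N$ with $\inf_{z'\in N}P_{z'}(O)>0$. So $O$ is visited infinitely often, and therefore $y\in B$. Thus $B$ is viable and $B\subseteq A$, which proves the claim.

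\medskip\noindent\emph{Claim 2.} There is $\delta\in(0,1]$ such that each $x$ with $d_A(x)\leq\delta$ has an action $u$ with $d_A(f(x,u,\omega))\leq L\,d_A(x)$ a.s.\ and $\|d_A(f(x,u,\omega))\|_q\leq d_A(x)/2$.

\medskip\noindent By uniform continuity, choose $\delta$ such that $|P_z(A)-P_{z'}(A)|\leq(2L)^{-q}$ whenever $\|z-z'\|\leq\delta$. Let $a\in A$ be nearest to $x$, and let $u$ satisfy $P_{(a,u)}(A)=1$. Comparison with $f(a,u,\omega)$ gives the first bound. Moreover, $d_A(f(x,u,\omega))$ is nonzero with probability at most $(2L)^{-q}$. This gives the second bound.

\medskip\noindent\emph{The certificate.} Define $G_0=d_A$ and $G_{i+1}(x)=\min_{u\in\U}\|G_i(f(x,u,\omega))\|_q$. By Minkowski's inequality and induction, the minima exist and all $G_i$ are Lipschitz. Under every policy, $G_{i+1}(x_t)^q$ is at most the conditional expectation of $G_i(x_{t+1})^q$ given the history. Hence $G_i(x)^q\leq\E_x[d_A(x_i)^q]$. By Claim~1 and bounded convergence, $G_i(x)\to0$ for each $x$. By compactness there is $T$ with $\min_{1\leq i\leq T}G_i<\delta/2$ on $\X$. Put $\eta=\delta/(2T)$ and
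\[ W=\min_{0\leq i\leq T}\,(G_i+i\eta). \]
Then $W$ is Lipschitz, $0\leq W\leq\delta\leq1$ and $W\leq d_A$. Fix $x$ and an index $i$ that attains the minimum at $x$. Note that $\dist((x,u),S)=\dist(x,\Stable)$ for all $u$.

If $i=0$, then $\dist(x,\Stable)\leq d_A(x)=W(x)\leq\delta$. Claim~2 gives an action with $\|W(f(x,u,\omega))\|_q\leq W(x)/2$ and $W(f(x,u,\omega))\leq L\,W(x)$ a.s.

If $i\geq1$, let $u$ attain the minimum that defines $G_i(x)$. Then
\[ \|W(f(x,u,\omega))\|_q\leq G_i(x)+(i-1)\eta=W(x)-\eta\leq(1-\eta)W(x). \]
Since $W(x)\geq\eta$, conditions (C1) and (C3) hold with $C=\max\{1,\operatorname{diam}\X\}/\eta$. Taking the larger constants from the two cases completes the proof.\qed

\section{Proofs of Lemma~\ref{lem:cost} and Lemma~\ref{lem:survive}}\label{app:algo}

\paragraph{Counting cells} Let $S_j=\{z\mid\dist(z,S)\leq(R+1)s_j\}$. Every cell of level at least $j$ lies in $S_j$. The set $S_j$ is covered by at most $cs_j^{-D}$ balls of radius $(R+2)s_j$. Each of them meets at most $(2R(R+2)+1)^{n+m}\leq(5R^2)^{n+m}$ cubes of the grid of level $j$. Hence at most
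\[ N_j=c\,(5R^2)^{n+m}s_j^{-D} \]
cubes of this grid meet $S_j$. In particular, there are at most $N_j$ cells of level $j$.

\begin{proof}[of Lemma~\ref{lem:cost}]
The first assertion holds because $z_t\in S_{j_t}$ and $S\subseteq\Stable\times\U$.

\medskip\noindent\emph{Claim 1.} There are at most $N_i$ jumps to level $i$.

\medskip\noindent Suppose that iterations $t<t'$ are both jumps to level $i$. Then $Rs_{j_{t'-1}}<s_i=s_{j_t}$, so $t'-1\neq t$. Thus $Q_{t'-1}$ was chosen after iteration $t$ and was not retired in it. Hence $\|z_{t'-1}-z_{t-1}\|>s_i/R$. The starting pairs of the jumps to level $i$ therefore lie in distinct cubes of the grid of level $i$. They all lie in $S_i$, which proves the claim.

\medskip\noindent\emph{Claim 2.} The debt of a cell of level $j$ never exceeds $R(j+1)+2R^q$.

\medskip\noindent Each charge is at most $R^q$. If the debt first exceeds $R(j+1)$ in iteration $t$, the cell is retired and is not chosen in any later iteration. It may already have been chosen as $Q_t$, so it is charged at most once more.

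\medskip\noindent Now put $w_t=s_{j_t}^q$, and fix a finite $T$ with $1\leq T\leq\tau$. After iteration $T-1$, the sum of $w_t-(1-1/R)w_{t-1}$ over all regular steps equals the sum of $s_j^q\cdot\debt(Q)$ over all cells $Q$, where $j$ is the level of $Q$. Claim~2 bounds this sum, and Claim~1 bounds the sum of $w_t$ over all jumps. Since $w_0=1$, we obtain
\[ \sum_{t<T}w_t\leq1+\Big(1-\frac1R\Big)\sum_{t<T}w_t+\sum_{j\geq0}N_js_j^q\big(R(j+1)+2R^q+1\big). \]
The last bracket is at most $4R^{q+1}(j+1)$. Rearranging gives
\[ \sum_{t<T}w_t\leq R+4c\,(5R^2)^{n+m}R^{q+2}\sum_{j\geq0}(j+1)\lambda^{-j(q-D)}. \]
The series equals $(1-\lambda^{-(q-D)})^{-2}$. This is at most $(1+2R/(q-D))^2$, because $\ln\lambda\geq1/(2R)$ and $(1-e^{-y})^{-1}\leq1+1/y$ for $y>0$. As $T$ was arbitrary, the lemma follows.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:survive}]
Let $W$, $C$ and $\gamma$ be as in Definition~\ref{def:cert}. Put $\kappa=L_WL_f$, where $L_W$ is a Lipschitz constant of $W$, and assume $R>2(C+2\kappa)$. In each good cell $Q$ of level $j$, fix an admissible pair $z_Q=(x_Q,u_Q)$ with $W(x_Q)\leq s_j$, and put
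\[ Y_Q(\omega)=W(f(z_Q,\omega))/s_j. \]
Then $\E[Y_Q^q]\leq\gamma$. There are countably many cells, so after discarding a null set we have $Y_Q(\omega_t)\leq C$ for all good $Q$ and all $t$. Call an iteration \emph{clean} if no good cell was retired before it.

\medskip\noindent\emph{Claim 1.} The phase does not end in a clean iteration $t$. If moreover $t\geq1$, then
\begin{equation}\label{eq:optimism}
s_{j_t}\leq\max\{\lambda W(x_t),\ s_{j_{t-1}}/R\}.
\end{equation}

\noindent Let $j\leq R^2t$ be the largest level with $s_j\geq W(x_t)$. It exists since $s_0=1$. By (C1), an admissible pair $(x_t,u)$ has distance at most $Rs_j$ from $S$. It therefore lies in a cell of level $j$, which is good and hence live. So the phase continues, and $j_t\geq j$. If $j<R^2t$, then $s_j<\lambda W(x_t)$ by maximality. If $j=R^2t$, then $s_j\leq\lambda^{-R^2}s_{j_{t-1}}\leq s_{j_{t-1}}/R$, because $j_{t-1}\leq R^2(t-1)$ and $\lambda^{R^2}\geq R$.

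\medskip\noindent\emph{Claim 2.} A jump in a clean iteration $t$ retires no good cell.

\medskip\noindent At a jump, \eqref{eq:optimism} gives $W(x_t)\geq s_{j_t}/\lambda\geq s_{j_t}/2$. Suppose that a good cell $Q$ of level $j$ is retired. Then $s_j<s_{j_t}/R$ and $\|z_Q-z_{t-1}\|\leq2s_{j_t}/R$. Comparing $x_t=f(z_{t-1},\omega_{t-1})$ with $f(z_Q,\omega_{t-1})$ gives
\[ W(x_t)\leq Cs_j+2\kappa s_{j_t}/R\leq(C+2\kappa)s_{j_t}/R<s_{j_t}/2, \]
which is a contradiction.

\medskip\noindent\emph{Claim 3.} Let $R$ be large enough, depending only on $C$, $\kappa$, $\gamma$ and $q$. If a good cell $Q$ is charged in a clean iteration $t$, then the charge is at most $\xi_Q(\omega_{t-1})$, where $\xi_Q=Y_Q^q-(1+\gamma)/2$.

\medskip\noindent Let $j$ be the level of $Q=Q_{t-1}$, and put $y=Y_Q(\omega_{t-1})\in[0,C]$. As $\|z_{t-1}-z_Q\|\leq s_j/R$, we have $W(x_t)\leq(y+\kappa/R)s_j$. By~\eqref{eq:optimism}, the charge is at most
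\[ \big(\lambda(y+\kappa/R)+1/R\big)^q-1+1/R. \]
As $R\to\infty$, this tends to $y^q-1$ uniformly for $y\in[0,C]$. For large $R$ it is therefore at most $y^q-1+(1-\gamma)/2$, as claimed.

\medskip\noindent\emph{Conclusion.} The variable $\xi_Q$ has mean at most $-(1-\gamma)/2$ and takes values in an interval of length $C^q$. By Hoeffding's lemma, $\E[e^{\theta\xi_Q}]\leq1$ for $\theta=4(1-\gamma)/C^{2q}$, which does not depend on $R$ or $Q$. Since $Q_i$ is chosen before $\omega_i$ is drawn,
\[ Z^Q_t=\exp\Big(\theta\sum_{i<t:\ Q_i=Q}\xi_Q(\omega_i)\Big) \]
is a nonnegative supermartingale with $Z_0^Q=1$. It stays constant if the phase ends.

Suppose that some good cell is retired, and consider the first iteration in which this happens. This iteration is clean. By Claim~2, the retired good cell $Q$, of level $j$ say, has exceeded its credit limit. By Claim~3, $Z^Q$ has then exceeded $e^{\theta R(j+1)}$. By Ville's inequality and a union bound, this has probability at most
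\[ \sum_{j\geq0}N_je^{-\theta R(j+1)}\leq c\,(5R^2)^{n+m}\sum_{j\geq0}2^{Dj}e^{-\theta R(j+1)}. \]
The bound does not depend on the starting state and tends to $0$ as $R\to\infty$. If no good cell is ever retired, then all iterations are clean, and by Claim~1 the phase never ends.\qed
\end{proof}

\end{document}
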